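\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\N}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\MinReg}{\mathfrak R_T(d,K)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Minimax Regret Bounds for\\Linear Contextual Bandits with Adaptive Action Sets}
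\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic linear contextual bandits in dimension $d$ over $T$ rounds, with menus of $K$ actions chosen by an adaptive adversary. \citet{jin2026} determined the minimax regret of this problem up to logarithmic factors. We give simpler proofs of both the upper and the lower bounds, in all the regimes of that paper.

For the upper bound, one exponential-weights algorithm with a Gaussian prior has expected regret at most
$19\,(\min\{K,d\}\min\{\log K,d\})^{1/4}\sqrt{dT\log(1+T/d)}$ for every $K\ge2$. This implies Jin's two upper bounds and reduces their logarithmic factors. The analysis consists of one Gaussian change of measure and a few moment computations.

For the lower bound, polar coordinates express a Gaussian posterior exactly as a mixture of classical bandit instances with orthonormal arms. This removes the need for random-matrix estimates. For $T\ge d^2$ we recover $\Omega(K^{1/4}\sqrt{dT})$ when $K\le d$, and $\Omega\bigl(\sqrt{dT}\min\{\sqrt d,(d\log K/\log(2d))^{1/4}\}\bigr)$ when $K\ge d$.
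\end{abstract}

\section{Introduction}\label{sec:intro}
Linear contextual bandits are a basic model of repeated decisions in which only the outcome of the chosen option is seen. In each of $T$ rounds the learner is offered $K$ vectors from the Euclidean unit ball $B_2^d$. It picks one and receives its inner product with an unknown $\theta\in B_2^d$, plus noise. Performance is measured against the best vector of each menu.

The achievable regret depends on how the menus are generated. For \emph{oblivious} menus, which are fixed in advance, it is $\sqrt{dT}$ up to logarithmic factors in $K$ and $T$ \citep{auer2002,chu2011,li2019}.

\emph{Adaptive} menus may react to $\theta$ and to all earlier rewards. The classical guarantees here are $\widetilde O(d\sqrt T)$ \citep{abbasi2011} and $\widetilde O(\sqrt{dKT})$ \citep{foster2020}. \citet{jin2026} showed that, for $T\ge d^2$ and up to logarithms in $d$ and $T$, the true rate is $K^{1/4}\sqrt{dT}$ if $K\le d$ and $\sqrt{dT}\min\{\sqrt d,(d\log K)^{1/4}\}$ if $K\ge d$. That paper contains the only proof we know of. Its upper bounds enumerate sequences of repairs to a ridge estimate, bound the number of repairs by an exponential supermartingale, and use two master algorithms with OFUL as a fallback. Its lower bounds plant a correlated column in a Gaussian matrix and control the geometry of that matrix by concentration. This suggests a question:
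\begin{quote}
Can these rates be derived from the textbook arguments for exponential weights and for $k$-armed bandits, with all menu sizes treated together?
\end{quote}
They can, using one Gaussian identity in each direction.
\begin{enumerate}
\item \textbf{Lower bounds (Theorem~\ref{thm:lower}).} An isotropic Gaussian vector is a random multiple of a random element of a random orthonormal frame. Offering the frame as a menu produces an ordinary bandit with a hidden good arm. We keep Jin's block scheme and obtain the same bounds under the same hypotheses.
\item \textbf{Upper bound (Theorem~\ref{thm:upper}).} Fit ridge regression to past \emph{predictions} perturbed by Gaussian noise. A small shift in the mean of the perturbation makes this fit a Gaussian centered exactly at $\theta$, in every round at once. Exponential weights over the perturbations then attains both of Jin's rates. The algorithm differs from Jin's, and we do not reanalyze the repair algorithms.
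\end{enumerate}
Table~\ref{tab:comparison} lists the bounds. Apart from elementary probability and linear algebra, the proofs use the chain rule for relative entropy, Pinsker's inequality, and the Kiefer--Wolfowitz theorem.

\begin{table}[t]
\centering
\caption{Regret with adaptive menus, where $L=\min\{\log K,d\}$. The lower bounds assume $T\ge d^2$.}\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lcl@{}}
\toprule
Result & Menu size & Regret bound\\
\midrule
OFUL \citep{abbasi2011} & any & $O(d\sqrt T\log T)$\\
SquareCB \citep{foster2020} & any & $O(\sqrt{dKT\log T})$\\
Repair-IX \citep{jin2026} & $K\le d$ & $O(K^{1/4}\sqrt{dT}\log^{3/4}T)$\\
Repair-Geo or OFUL \citep{jin2026} & $K\ge d$ & $O((dL)^{1/4}\sqrt{dT}\log T)$\\
Theorem~\ref{thm:upper} & any & $O\bigl((\min\{K,d\}L)^{1/4}\sqrt{dT\log(1+T/d)}\bigr)$\\
\midrule
\citep{jin2026} and Theorem~\ref{thm:lower} & $K\le d$ & $\Omega(K^{1/4}\sqrt{dT})$\\
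\citep{jin2026} and Theorem~\ref{thm:lower} & $K\ge d$ & $\Omega\bigl((d\min\{\log K/\log(2d),d\})^{1/4}\sqrt{dT}\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}\label{sec:model}
We use the model of \citet{jin2026}. A parameter $\theta\in B_2^d$ is fixed, and $H_{t-1}$ denotes the menus, actions and rewards before round $t$. Round $t$ has three steps.
\begin{enumerate}
\item A menu $\cA_t=(x_{t,1},\ldots,x_{t,K})\in(B_2^d)^K$ is drawn from a kernel $Q_t(\cdot\mid\theta,H_{t-1})$. It is an arbitrary $K$-tuple, so entries may repeat.
\item The learner draws $A_t\in[K]$ from a kernel $\pi_t(\cdot\mid H_{t-1},\cA_t)$. Put $x_t:=x_{t,A_t}$.
\item The reward $Y_t=x_t^\top\theta+\varepsilon_t$ is revealed, with fresh independent noise $\varepsilon_t\sim\N(0,1)$.
\end{enumerate}
With $\mu_{t,i}:=x_{t,i}^\top\theta$ and $\mu_t^\star:=\max_i\mu_{t,i}$, the regret and the minimax regret are
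\[
R_T:=\sum_{t=1}^T(\mu_t^\star-\mu_{t,A_t}),\qquad
\MinReg:=\inf_\pi\sup_{\theta\in B_2^d}\sup_Q\EE_{\theta,Q,\pi}R_T.
\]
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\|x\|_M^2:=x^\top Mx$, and $M^\dagger$ is the pseudoinverse of $M$.

\section{High Level Ideas}\label{sec:outline}
\subsection{Lower Bounds}
Following Jin, draw $\theta\sim\N(0,\sigma^2I_d)$, cut the horizon into blocks of length $n$, and use one menu per block. Suppose that the posterior at the start of a block is Gaussian, with variance at least $\sigma^2/2$ in half of the directions. Then $\theta$ is the sum of a small isotropic Gaussian in those directions and an independent remainder $\zeta$. Insert the direction of the small summand at a uniform position $J$ of an otherwise random orthonormal frame $o_1,\ldots,o_k$. This gives
\[
\theta=\zeta+\Delta_1o_J,
\]
where $J$ is independent of $\zeta$, of the length $\Delta_1$, and of the frame. Given those three, the frame is a standard $k$-armed bandit in which one hidden arm has been raised by $\Delta_1$. If $\Delta_1$ is typically $\Delta$, finding that arm takes about $k/\Delta^2$ rounds. For large menus we do this in $m$ orthogonal subspaces at once. A block then lasts $n\asymp mk/\Delta^2$ rounds and costs $\sqrt m\,\Delta$ per round.

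The posterior covariance starts with trace $d\sigma^2$. It loses $m\Delta^2$ per menu and at most $\sigma^4$ per reward. The construction therefore lasts for $T$ rounds if $(T/n)m\Delta^2+T\sigma^4\lesssim d\sigma^2$. This allows $\sigma^2\asymp d/T$ and $\Delta\asymp k^{1/4}\sqrt{d/T}$.

\subsection{Upper Bound}
Let $V_t=I_d+\sum_{s<t}x_sx_s^\top$, and let $\widehat y_s$ be the ridge prediction of the reward in round $s$. To each $g=(g_0,g_1,\ldots,g_T)\in\RR^d\times\RR^T$ attach an expert that acts greedily according to
\begin{equation}\label{eq:expert}
v_t(g):=V_t^{-1}\Bigl(g_0+\sum_{s<t}x_s(\widehat y_s+g_s)\Bigr).
\end{equation}
The expert that exactly corrects the predictions is
\begin{equation}\label{eq:shift}
u:=\bigl(\theta,\ x_1^\top\theta-\widehat y_1,\ \ldots,\ x_T^\top\theta-\widehat y_T\bigr).
\end{equation}
Indeed, $v_t(u)=\theta$ for all $t$. Moreover $u$ is short: $\EE\|u\|^2=O(\Lambda)$, where $\Lambda=d\log(1+T/d)$.

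We run exponential weights from the prior $\N(0,\alpha^2I)$ and compare with the mixture of experts $\N(u,\alpha^2I)$. Their relative entropy is $\|u\|^2/(2\alpha^2)$, so on menus of rank at most $r$ the comparison costs about $\sqrt{rT\Lambda}/\alpha$. Under the comparator, $v_t(g)\sim\N(\theta,\alpha^2V_t^{-1})$. The adversary cannot aim its menus at this error, because $g$ is only a variable of integration. Acting greedily with such an error costs about $\alpha\sqrt{LT\Lambda}$, where $L=\min\{\log K,d\}$, once a bonus has moved the cost to the played actions. The choice $\alpha^4=r/L$ balances the two costs.

Although $u$ depends on the entire trajectory, the law $\N(\theta,\alpha^2V_t^{-1})$ is determined before round $t$. Plain unbiased reward estimates therefore suffice, with no correction for a comparator selected in hindsight.

\section{Lower Bounds}\label{sec:lower}
\begin{theorem}[Minimax lower bounds]\label{thm:lower}
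For some universal $c>0$ and all $d,K\ge2$ and $T\ge d^2$,
\begin{align}
\MinReg&\ge cK^{1/4}\sqrt{dT}&&\text{if }K\le d,\label{eq:small-lower}\\
\MinReg&\ge c\sqrt{dT}\min\left\{\sqrt d,\left(\frac{d\log K}{\log(2d)}\right)^{1/4}\right\}&&\text{if }K\ge d.\label{eq:large-lower}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:lower}, and its lemmas are proved in Appendix~\ref{app:lower-lemmas}.

\textbf{Comparison with previous work:} The statement is Theorem~1 of \citet{jin2026}. The Gaussian prior, the blocks, the product menus and the scaling of the parameters also come from there. What changes is the way a good arm is hidden. Jin's candidate vectors are only approximately orthogonal, so the proof needs bounds on their lengths, their cross terms, their operator norm and the residual rewards. Ours are exactly orthonormal, and one fourth moment handles the residual.

\section{Algorithm}\label{sec:algorithm}
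Set $r:=\min\{K,d\}$, $L:=\min\{\log K,d\}$, $\Lambda:=d\log(1+T/d)$, and
\begin{equation}\label{eq:tuning}
\alpha:=(r/L)^{1/4}\ge1,\qquad
\eta:=\frac1{2\alpha}\sqrt{\frac{\Lambda}{rT}},\qquad
\gamma:=\min\{4\eta r,1/2\}.
\end{equation}
The ridge statistics and the bonuses are
\[
V_t:=I_d+\sum_{s<t}x_sx_s^\top,\quad
\widehat\theta_t:=V_t^{-1}\sum_{s<t}x_sY_s,\quad
\widehat y_t:=x_t^\top\widehat\theta_t,\quad
w_{t,i}:=\|x_{t,i}\|_{V_t^{-1}},\quad
\beta_{t,i}:=\frac{w_{t,i}^2}{4\alpha^2}.
\]
Note that $w_{t,i}\le1$ and $\beta_{t,i}\le1/4$. Expert $g\in\RR^{d+T}$ recommends $a_t(g):=\argmax_ix_{t,i}^\top v_t(g)$, with $v_t(g)$ as in \eqref{eq:expert} and ties going to the smallest index. The prior on experts is $\rho:=\N(0,\alpha^2I_{d+T})$.

For a distribution $\nu$ on $[K]$, let $\Gamma_t(\nu):=\sum_i\nu_ix_{t,i}x_{t,i}^\top$. The Kiefer--Wolfowitz theorem \citep{kiefer1960} (see also \citep[Theorem~21.1]{lattimore2020}) states that, for some $\nu$, this matrix is invertible on the span of the menu and every $x_{t,i}^\top\Gamma_t(\nu)^\dagger x_{t,i}$ is at most the dimension of the span. By continuity, some distribution $\nu_t$ with positive rational entries satisfies
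\begin{equation}\label{eq:design}
\max_i x_{t,i}^\top\Gamma_t(\nu_t)^\dagger x_{t,i}\le2r.
\end{equation}
We take the first such distribution in a fixed enumeration, which is a measurable choice.

\begin{algorithm}[H]
\caption{Exponential weights over perturbed predictions}\label{alg:main}
\begin{algorithmic}[1]
\State $F_1(g)\gets0$ for all $g$; throughout, $W_t:=\int e^{F_t}\,d\rho$
\For{$t=1,\ldots,T$}
\State Observe the menu and set $q_{t,i}\gets W_t^{-1}\int\1_{\{a_t(g)=i\}}e^{F_t(g)}\rho(dg)$ for $i\in[K]$
\State Draw $A_t\sim p_t:=(1-\gamma)q_t+\gamma\nu_t$ and observe $Y_t$
\State Score each action: $S_{t,i}\gets\eta\,x_{t,i}^\top\Gamma_t(p_t)^\dagger x_tY_t+\beta_{t,i}$
\State $F_{t+1}(g)\gets F_t(g)+S_{t,a_t(g)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for all menu sizes]\label{thm:upper}
Let $d,K\ge2$ and $T\ge d$. For every $\theta\in B_2^d$ and every $Q$, Algorithm~\ref{alg:main} satisfies
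\begin{equation}\label{eq:upper}
\EE[R_T]\le19\,\bigl(\min\{K,d\}\min\{\log K,d\}\bigr)^{1/4}\sqrt{dT\log(1+T/d)}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:upper}, and its lemmas are proved in Appendix~\ref{app:upper-lemmas}.

\textbf{Comparison with previous work:} Since $\log K\le\log(2KT+1)$ and $\sqrt{\log(1+T/d)}\le\log(2dT)$, the right side of \eqref{eq:upper} is at most
\begin{align*}
&19\,[K\log(2KT+1)]^{1/4}\sqrt{dT\log(1+T/d)}&&\text{if }K\le d,\\
&19\log(2dT)\sqrt{dT}\min\{\sqrt d,(d\log K)^{1/4}\}&&\text{if }K\ge d.
\end{align*}
These are the bounds in Theorems~3 and~4 of \citet{jin2026}. We retain two ideas from that paper: aggregating modified ridge estimates with a bandit master, and using a bonus to charge uncertainty to the played actions. The shift \eqref{eq:shift} takes the place of the repair process, its supermartingale, and the counting of repair sequences. Implicit exploration, leverage corrections, surrogate losses, lifted features and the fallback to OFUL are no longer needed.

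\section{Conclusion and Open Problems}\label{sec:conclusion}
Both sides of the minimax rate for adaptive menus reduce to standard bandit arguments. Splitting a Gaussian gives the lower bound, and shifting a Gaussian gives the upper bound.

Algorithm~\ref{alg:main} integrates over a distribution that need not be log-concave, and we do not know how to run it in polynomial time. Jin's question about efficient algorithms is therefore not answered here. The logarithmic gap between Theorems~\ref{thm:lower} and~\ref{thm:upper} also remains.

\appendix
\section{Related Work}\label{app:related}
\paragraph{Linear bandits with changing menus.}
The closest work is \citet{jin2026}, to whom the rates are due. Sections~\ref{sec:lower} and~\ref{sec:algorithm} list the ideas we take from it, and none of its results is used in our proofs. A factor $K^{1/4}$ appears earlier in the $\Omega(K^{1/4}T^{3/4})$ lower bound of \citet{abe1999}, where the dimension may grow with $T$. Lemma~\ref{lem:hidden} below is the $k$-armed lower bound argument of \citet{acfs2002}, applied to one factor of a product at a time, as in \citet{audibert2014}.

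\paragraph{Online regression and perturbed fits.}
\citet{abbasi2012} fit least squares to the outputs of an online predictor in order to build confidence sets. Perturbing the regression targets is the mechanism of ensemble sampling \citep{lu2017} and of perturbed-history exploration \citep{kveton2019}. The experts \eqref{eq:expert} combine these two devices, and Algorithm~\ref{alg:main} learns a distribution over the perturbations. Lemma~\ref{lem:ridge} is a standard online regression estimate \citep{azoury2001,vovk2001}. Jin bounds the number of repairs with an exponentiated form of the same recursion.

\paragraph{Exponential weights.}
Our master is EXP4 \citep{acfs2002} with the estimator and the exploration used for adversarial linear bandits \citep{dani2007,bubeck2012,lattimore2020}. Comparing a Gaussian prior with a shifted Gaussian is familiar from PAC-Bayesian margin bounds \citep{langford2002} and from Bayesian online prediction \citep{kakade2004}. Competing with a noisy version of the truth, because it takes less information to learn, is the theme of \citet{russo2022}. Feel-Good Thompson sampling \citep{zhang2021} also uses exponential weights with a bonus, over the parameter itself.

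\section{Proof of the Lower Bounds}\label{app:lower}
\subsection{Key Technical Lemmas}
Fix integers $m\ge1$ and $k\ge2$ with $k^m\le K$. An orthonormal family $O=(o_{\ell,i})_{\ell\in[m],i\in[k]}$ in $\RR^d$ defines a \emph{product menu}. It lists the unit vectors
\[
x(I):=\frac1{\sqrt m}\sum_{\ell=1}^mo_{\ell,I_\ell},\qquad I\in[k]^m,
\]
in lexicographic order, with the last one repeated to reach $K$ entries. We consider parameters
\begin{equation}\label{eq:planted}
\theta=\zeta+\sum_{\ell=1}^m\Delta_\ell\,o_{\ell,J_\ell},\qquad J\text{ uniform on }[k]^m.
\end{equation}
The first lemma says that such parameters are hard to learn. The second says that every sufficiently spread Gaussian is of this form. Neither requires $\|\theta\|\le1$.

\begin{lemma}[Hidden arms]\label{lem:hidden}
Fix $O$, $\zeta\in\RR^d$ and $\Delta_1,\ldots,\Delta_m\ge0$, and draw $\theta$ by \eqref{eq:planted}. In $n$ rounds on the product menu, every learner has expected regret at least
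\begin{equation}\label{eq:hidden}
\frac n{\sqrt m}\sum_{\ell=1}^m\left(\frac{\Delta_\ell}2-\frac{\Delta_\ell^2}2\sqrt{\frac n{mk}}-2\max_i|o_{\ell,i}^\top\zeta|\right).
\end{equation}
\end{lemma}

\begin{lemma}[Gaussian splitting]\label{lem:split}
Let $2mk\le d$, $\Delta>0$ and $\theta\sim\N(h,\Sigma)$, where at least $d/2$ eigenvalues of $\Sigma$ are at least $4m\Delta^2/d$. From $\theta$ and fresh randomness one can generate $\zeta$, $(\Delta_\ell)_\ell$, $O$ and $J$ that are mutually independent, satisfy \eqref{eq:planted}, and have the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Delta_\ell\ge0$, $\EE\Delta_\ell\ge3\Delta/4$ and $\EE\Delta_\ell^2=\Delta^2$.
\item $\sum_\ell\EE\max_i|o_{\ell,i}^\top\zeta|\le3mk^{1/4}\sqrt{\EE\|\theta\|^2/d}$.
\item Given $(\Delta_\ell)_\ell$, $O$ and $J$, the vector $\theta$ is Gaussian with a covariance $\Sigma'\preceq\Sigma$ such that $\tr(\Sigma-\Sigma')=m\Delta^2$.
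\end{enumerate}
\end{lemma}

Applying both lemmas in each block gives the main estimate. Put $\kappa:=2^{15}$.
\begin{lemma}\label{lem:product}
If $k\ge2$, $k^m\le K$, $\kappa mk\le d$ and $T\ge d^2$, then $\MinReg\ge2^{-15}\sqrt m\,k^{1/4}\sqrt{dT}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Here and in Appendix~\ref{app:lower-lemmas} we use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

\textbf{Small menus, $d\ge2\kappa$.} Take $m=1$ and $k=\min\{K,\lfloor d/\kappa\rfloor\}\ge2$. Since $K\le d$, we have $k\ge K/(2\kappa)$, and Lemma~\ref{lem:product} gives \eqref{eq:small-lower}.

\textbf{Large menus, $d\ge2\kappa$.} Take $m=\lfloor\min\{\log K/\log d,\ d/(2\kappa)\}\rfloor\ge1$ and $k=\lfloor d/(\kappa m)\rfloor\ge2$. Then $k^m\le d^m\le K$, and
\[
(\sqrt m\,k^{1/4})^4=m\cdot mk\ge\frac{md}{2\kappa}\ge\frac1{8\kappa^2}\min\left\{\frac{d\log K}{\log d},\ d^2\right\}.
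\]
Lemma~\ref{lem:product} gives \eqref{eq:large-lower}.

\textbf{Bounded dimension, $d<2\kappa$.} Use Lemma~\ref{lem:hidden} with $m=1$, $k=2$, $n=T$, $\zeta=0$ and $\Delta_1=1/\sqrt{2T}\le1$. It gives $\MinReg\ge\sqrt{T/32}$. The right sides of \eqref{eq:small-lower} and \eqref{eq:large-lower} are at most $cd\sqrt T\le2c\kappa\sqrt T$, so both hold for small enough $c$.
\end{proof}

\section{Proofs of the Lower Bound Lemmas}\label{app:lower-lemmas}
\subsection{Proof of Lemma~\ref{lem:hidden}}
\begin{proof}
Playing $x(I)$ costs at least
\begin{equation}\label{eq:round-cost}
\theta^\top(x(J)-x(I))\ge\frac1{\sqrt m}\sum_\ell\Bigl(\Delta_\ell\1_{\{I_\ell\ne J_\ell\}}-2\max_i|o_{\ell,i}^\top\zeta|\Bigr).
\end{equation}
Fix $\ell$ and condition on the other coordinates of $J$. Let $N_j$ count the rounds in which the played tuple has $I_\ell=j$. Let $P_j$ be the law of the interaction when $J_\ell=j$, and let $P_0$ be its law when the $\ell$th summand is deleted from \eqref{eq:planted}. The mean reward of $x(I)$ differs between these two models by $\Delta_\ell\1_{\{I_\ell=j\}}/\sqrt m$. The chain rule therefore gives $\KL(P_0\|P_j)=\Delta_\ell^2\,\EE_0N_j/(2m)$. By Pinsker's inequality, Cauchy--Schwarz and $\sum_jN_j=n$,
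\[
\frac1k\sum_{j=1}^k\EE_jN_j
\le\frac1k\sum_{j=1}^k\left(\EE_0N_j+\frac{n\Delta_\ell}2\sqrt{\frac{\EE_0N_j}m}\right)
\le\frac nk+\frac{n\Delta_\ell}2\sqrt{\frac n{mk}}.
\]
As $k\ge2$, the expected number of rounds with $I_\ell\ne J_\ell$ is at least $\frac n2\bigl(1-\Delta_\ell\sqrt{n/(mk)}\bigr)$. Summing \eqref{eq:round-cost} over the rounds proves \eqref{eq:hidden}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
Put $D:=\lfloor d/(2m)\rfloor\ge\max\{k,d/(4m)\}$ and $\delta^2:=\Delta^2/D\le4m\Delta^2/d$. By a fixed measurable rule, choose orthonormal eigenvectors for the $mD\le d/2$ largest eigenvalues of $\Sigma$ and divide them into $m$ groups of size $D$. Let $\Pi_\ell$ be the orthogonal projection onto the span of group $\ell$. Then $\Sigma':=\Sigma-\delta^2\sum_\ell\Pi_\ell\succeq0$.

Consider the following independent variables: a vector $\zeta\sim\N(h,\Sigma')$ and, for each $\ell$,
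\begin{itemize}[nosep]
\item a uniformly random orthonormal $k$-frame $(o_{\ell,i})_i$ in the range of $\Pi_\ell$;
\item a uniform index $J_\ell\in[k]$;
\item a length $\Delta_\ell$ distributed as $\delta\|G\|$, where $G\sim\N(0,I_D)$.
\end{itemize}
The vector $o_{\ell,J_\ell}$ is uniform on the unit sphere of the range of $\Pi_\ell$. By polar coordinates, $\Delta_\ell o_{\ell,J_\ell}\sim\N(0,\delta^2\Pi_\ell)$. Hence the right side of \eqref{eq:planted} has law $\N(h,\Sigma)$, which is the law of $\theta$. Given $\theta$, draw all these variables from their conditional law given that this sum equals $\theta$. They then have the joint law just described, and \eqref{eq:planted} holds.

Property (c) follows from the independence of $\zeta$ and from $mD\delta^2=m\Delta^2$. Property (a) follows from $\EE\|G\|^2=D$ and $\EE\|G\|\ge\EE\|G\|_1/\sqrt D=\sqrt{2D/\pi}\ge\frac34\sqrt D$.

For (b), each $o_{\ell,i}$ is uniform on its sphere, so $\EE[(o_{\ell,i}^\top\zeta)^4\mid\zeta]=3\|\Pi_\ell\zeta\|^4/(D(D+2))$. Bound the maximum over $i$ by the $\ell_4$ norm, and apply Jensen's inequality and then Cauchy--Schwarz:
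\[
\sum_\ell\EE\Bigl[\max_i|o_{\ell,i}^\top\zeta|\Bigm|\zeta\Bigr]
\le\frac{(3k)^{1/4}}{\sqrt D}\sum_\ell\|\Pi_\ell\zeta\|
\le(3k)^{1/4}\sqrt{\frac mD}\,\|\zeta\|
\le\frac{3mk^{1/4}}{\sqrt d}\|\zeta\|.
\]
Finally, $(\EE\|\zeta\|)^2\le\|h\|^2+\tr\Sigma'\le\EE\|\theta\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}
\begin{proof}
Set
\[
B:=\left\lfloor\frac d{\kappa m\sqrt k}\right\rfloor,\qquad
n:=\left\lfloor\frac TB\right\rfloor,\qquad
\Delta:=\frac14\sqrt{\frac{mk}n},\qquad
\sigma:=\frac\Delta{64k^{1/4}}.
\]
Then $1\le B\le T$ and $T/2\le Bn\le T$. It follows that
\begin{equation}\label{eq:budget}
Bm\Delta^2=2^{12}Bm\sqrt k\,\sigma^2\le\frac{d\sigma^2}8,\qquad
T\sigma^2\le2Bn\sigma^2=2^{-15}Bm\sqrt k\le\frac d8.
\end{equation}
Fix a policy $\pi$ and draw $\theta\sim\N(0,\sigma^2I_d)$. Play $B$ blocks of $n$ rounds, and keep the last menu in any remaining rounds. At the start of a block, let $\cH$ consist of the history and the variables $(\Delta_\ell)_\ell,O,J$ of all earlier blocks. The environment applies Lemma~\ref{lem:split} to the law of $\theta$ given $\cH$, and offers the resulting product menu throughout the block.

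\textbf{The construction is well defined.} We show by induction that, after $b<B$ blocks, $\theta$ given $\cH$ is Gaussian with a covariance $\Sigma$ satisfying
\begin{equation}\label{eq:invariant}
\Sigma\preceq\sigma^2I_d,\qquad\tr(\sigma^2I_d-\Sigma)\le b(m\Delta^2+n\sigma^4).
\end{equation}
This is clear for $b=0$. If it holds for $b$, the trace is at most $d\sigma^2/4$ by \eqref{eq:budget}. So at least $d/2$ eigenvalues of $\Sigma$ are at least $\sigma^2/2$, and $\sigma^2/2\ge4m\Delta^2/d$ by \eqref{eq:budget}. Thus Lemma~\ref{lem:split} applies. By (c), conditioning on the new $(\Delta_\ell)_\ell,O,J$ keeps $\theta$ Gaussian and lowers its covariance by a positive semidefinite matrix of trace $m\Delta^2$. The learner's draws depend only on what it has seen, so they leave this posterior unchanged. The reward of an action $x$ keeps it Gaussian and lowers the current covariance $C\preceq\sigma^2I_d$ by $Cxx^\top C/(1+x^\top Cx)$, whose trace is at most $\sigma^4$. This proves \eqref{eq:invariant} for $b+1$.

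\textbf{Regret.} In a given block, condition on $\cH$, $\zeta$, $(\Delta_\ell)_\ell$ and $O$. The index $J$ is still uniform, so Lemma~\ref{lem:hidden} applies. Average \eqref{eq:hidden} using (a), (b), the identity $\sqrt{n/(mk)}=1/(4\Delta)$, and $\EE\sqrt{\EE[\|\theta\|^2\mid\cH]/d}\le\sigma$. The expected regret of the block is at least
\[
n\sqrt m\left(\frac{3\Delta}8-\frac\Delta8-6k^{1/4}\sigma\right)\ge\frac{n\sqrt m\,\Delta}8.
\]
Regret is nonnegative in the remaining rounds, so $\EE R_T\ge T\sqrt m\,\Delta/16$.

\textbf{Restriction to the unit ball.} By \eqref{eq:budget} and $T\ge d^2$, the variable $\|\theta\|^2$ has mean $d\sigma^2\le1/8$. Its variance is $2d\sigma^4$, so Chebyshev's inequality gives $\PP(\|\theta\|>1)\le8d\sigma^4$. Since $R_T\le2T\|\theta\|$, Cauchy--Schwarz yields
\[
\EE[R_T\1_{\{\|\theta\|>1\}}]\le2T\sqrt{d\sigma^2\cdot8d\sigma^4}\le T\sigma\le T\Delta/64.
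\]
Let $Q_t$ be the conditional law of $\cA_t$ given $(\theta,H_{t-1})$ in our experiment. Running $\pi$ against these kernels reproduces the joint law of $(\theta,H_T)$. Therefore
\[
\sup_{\theta\in B_2^d}\EE_{\theta,Q,\pi}R_T\ge\EE[R_T\1_{\{\|\theta\|\le1\}}]\ge\frac{T\sqrt m\,\Delta}{32}.
\]
Finally, $n\le T/B\le2\kappa Tm\sqrt k/d$ gives $\Delta\ge2^{-10}k^{1/4}\sqrt{d/T}$.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}
Fix $\theta$ and $Q$, and let $\EE_t$ denote expectation given $H_{t-1}$ and $\cA_t$. By \eqref{eq:tuning}, the right side of \eqref{eq:upper} equals $38\eta rT$. If $4\eta r>1/2$, this exceeds the trivial bound $R_T\le2T$. From now on we assume $\gamma=4\eta r\le1/2$.

\subsection{Key Technical Lemmas}
We first record the usual properties of the scores. In round $t$, write $\Gamma:=\Gamma_t(p_t)$ and $c_{ij}:=\eta\,x_{t,i}^\top\Gamma^\dagger x_{t,j}$, so that $S_{t,i}=c_{iA_t}Y_t+\beta_{t,i}$. We have $\Gamma\succeq\gamma\Gamma_t(\nu_t)$, and both matrices have the span of the menu as their range. Hence \eqref{eq:design} and Cauchy--Schwarz give $|c_{ij}|\le2\eta r/\gamma=1/2$. In particular $|S_{t,i}|\le|Y_t|/2+1/4$, so the scores and $\log W_t$ are integrable. Also,
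\begin{equation}\label{eq:moments}
\sum_jp_{t,j}c_{ij}\mu_{t,j}=\eta\,x_{t,i}^\top\Gamma^\dagger\Gamma\theta=\eta\mu_{t,i},\qquad
\sum_{i,j}p_{t,i}p_{t,j}c_{ij}^2=\eta^2\tr(\Gamma^\dagger\Gamma)\le\eta^2r.
\end{equation}
The first identity shows that $\EE_tS_{t,i}=\eta\mu_{t,i}+\beta_{t,i}$.

The next two lemmas bound $\EE\log W_{T+1}$ from below and from above. The third controls their error terms. The vector $u$ is the one defined in \eqref{eq:shift}.

\begin{lemma}[Gaussian shift]\label{lem:shift}
$\displaystyle\EE\log W_{T+1}\ge\eta\,\EE\sum_{t=1}^T\mu_t^\star-6\eta^2rT-\frac{\EE\|u\|^2}{2\alpha^2}$.
\end{lemma}

\begin{lemma}[Growth of the weights]\label{lem:weights}
$\displaystyle\EE\log W_{T+1}\le\eta\,\EE\sum_{t=1}^T\mu_{t,A_t}+16\eta^2rT+3\,\EE\sum_{t=1}^T\beta_{t,A_t}$.
\end{lemma}

\begin{lemma}[Ridge regression]\label{lem:ridge}
$\sum_{t=1}^Tw_{t,A_t}^2\le2\Lambda$ and $\EE\|u\|^2\le5\Lambda$.
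\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Combine the three lemmas, and use $\beta_{t,i}=w_{t,i}^2/(4\alpha^2)$ and $\Lambda/\alpha^2=4\eta^2rT$:
\[
\eta\,\EE R_T\le22\eta^2rT+\frac{5\Lambda}{2\alpha^2}+\frac{3\Lambda}{2\alpha^2}=38\eta^2rT.\qedhere
\]
\end{proof}

\section{Proofs of the Upper Bound Lemmas}\label{app:upper-lemmas}
\subsection{Proof of Lemma~\ref{lem:shift}}
\begin{proof}
Fix the whole trajectory and let $\rho^\star:=\N(u,\alpha^2I_{d+T})$. Changing measure to $\rho^\star$ and applying Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\log W_{T+1}\ge\int F_{T+1}\,d\rho^\star-\KL(\rho^\star\|\rho)
=\sum_{t=1}^T\sum_iq_{t,i}^\star S_{t,i}-\frac{\|u\|^2}{2\alpha^2},
\end{equation}
where $q_t^\star$ is the law of $a_t(g)$ under $g\sim\rho^\star$. By \eqref{eq:expert} and \eqref{eq:shift}, under $\rho^\star$ the vector $v_t(g)$ is Gaussian, with mean and covariance
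\[
V_t^{-1}\Bigl(\theta+\sum_{s<t}x_sx_s^\top\theta\Bigr)=\theta,\qquad
\alpha^2V_t^{-1}\Bigl(I_d+\sum_{s<t}x_sx_s^\top\Bigr)V_t^{-1}=\alpha^2V_t^{-1}.
\]
So $q_t^\star$ is a function of $\theta$, $V_t$ and $\cA_t$ alone. It can be taken outside $\EE_t$, which gives
\begin{equation}\label{eq:predictable}
\EE_t\sum_iq_{t,i}^\star S_{t,i}=\sum_iq_{t,i}^\star(\eta\mu_{t,i}+\beta_{t,i}).
\end{equation}

To bound the right side, fix $V_t$ and $\cA_t$. Let $v:=\theta+\alpha V_t^{-1/2}\xi$ with $\xi\sim\N(0,I_d)$, and let $a$ be the greedy action for $v$, so that $a\sim q_t^\star$. Write $x_{t,i}^\top v=\mu_{t,i}+\alpha w_{t,i}Z_i$, where $Z_i$ is the inner product of $\xi$ with a fixed unit vector. Put $M:=\max_iZ_i^2$. Then $\EE_\xi M\le\EE_\xi\|\xi\|^2=d$. Also $\exp(\EE_\xi M/4)\le\sum_i\EE_\xi e^{Z_i^2/4}=\sqrt2K\le K^{3/2}$. Together these give $\EE_\xi M\le6L$.

By convexity of the maximum, and then by the inequality $2yz\le y^2+z^2$ with $y=w_{t,a}/(2\alpha)$ and $z=\eta\alpha^2Z_a$,
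\[
\eta\mu_t^\star\le\eta\,\EE_\xi\max_ix_{t,i}^\top v
=\EE_\xi[\eta\mu_{t,a}+\eta\alpha w_{t,a}Z_a]
\le\EE_\xi[\eta\mu_{t,a}+\beta_{t,a}]+\eta^2\alpha^4\,\EE_\xi M.
\]
Since $\alpha^4L=r$, the right side of \eqref{eq:predictable} is at least $\eta\mu_t^\star-6\eta^2r$. Taking expectations in \eqref{eq:gibbs} finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}
\begin{proof}
Fix $t$ and drop it from $p,q,\nu,\mu,\beta$ and $S$. Put $z_{ij}:=c_{ij}\mu_j+c_{ij}^2/2+\beta_i$. Since $|c_{ij}|\le1/2$, $|\mu_j|\le1$ and $0\le\beta_i\le1/4$, we have $|z_{ij}|\le\frac54|c_{ij}|+\beta_i\le1$ and $z_{ij}^2\le\frac{25}8c_{ij}^2+\frac12\beta_i$. The Gaussian moment generating function and the inequality $e^z\le1+z+z^2$ on $[-1,1]$ give
\begin{equation}\label{eq:mgf}
\EE_t[e^{S_i}\mid A_t=j]=e^{z_{ij}}\le1+c_{ij}\mu_j+4c_{ij}^2+\tfrac32\beta_i.
\end{equation}
Now $W_{t+1}/W_t=\sum_iq_ie^{S_i}$, and $q_i\le2p_i$ because $\gamma\le1/2$. By $\log y\le y-1$, \eqref{eq:mgf} and \eqref{eq:moments},
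\[
\EE_t\log\frac{W_{t+1}}{W_t}\le\eta\sum_iq_i\mu_i+8\eta^2r+3\sum_ip_i\beta_i.
\]
Moreover, $\sum_i(q_i-p_i)\mu_i=\gamma\sum_i(q_i-\nu_i)\mu_i\le2\gamma=8\eta r$. The right side is therefore at most $\EE_t[\eta\mu_{A_t}+3\beta_{A_t}]+16\eta^2r$. Take expectations, sum over $t$, and use $W_1=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ridge}}
\begin{proof}
Write $w_t:=w_{t,A_t}\le1$. We have $\det V_{t+1}=(1+w_t^2)\det V_t$ and $\tr V_{T+1}\le d+T$, so
\begin{equation}\label{eq:elliptical}
\sum_t\frac{w_t^2}{1+w_t^2}\le\sum_t\log(1+w_t^2)=\log\det V_{T+1}\le\Lambda.
\end{equation}
Since $1+w_t^2\le2$, this proves the first claim.

For the second, let $u_t:=x_t^\top\theta-\widehat y_t$ and $e_t:=V_t(\widehat\theta_t-\theta)$. Then $e_1=-\theta$, $e_{t+1}=e_t+x_t\varepsilon_t$ and $x_t^\top V_t^{-1}e_t=-u_t$. The Sherman--Morrison formula $V_{t+1}^{-1}=V_t^{-1}-V_t^{-1}x_tx_t^\top V_t^{-1}/(1+w_t^2)$ gives
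\begin{equation}\label{eq:ridge-step}
\EE_t\bigl[\|e_{t+1}\|_{V_{t+1}^{-1}}^2\bigm|A_t\bigr]
=\|e_t\|_{V_{t+1}^{-1}}^2+\|x_t\|_{V_{t+1}^{-1}}^2
=\|e_t\|_{V_t^{-1}}^2+\frac{w_t^2-u_t^2}{1+w_t^2}.
\end{equation}
Take expectations and telescope. By \eqref{eq:elliptical}, $\EE\sum_tu_t^2/(1+w_t^2)\le\|\theta\|^2+\Lambda$. Hence $\EE\|u\|^2\le1+2(1+\Lambda)\le5\Lambda$, because $\Lambda\ge d\log2\ge1$.
\end{proof}

\section{Noise Extensions}\label{app:noise}
Theorem~\ref{thm:upper} holds, with the same algorithm and constant, whenever $\EE_t[e^{\lambda\varepsilon_t}\mid A_t]\le e^{\lambda^2/2}$ for all $\lambda\in\RR$. Such noise is conditionally centered and has conditional variance at most one. The first equalities in \eqref{eq:mgf} and \eqref{eq:ridge-step} become upper bounds, and nothing else changes. By Hoeffding's lemma this includes rewards in $[-1,1]$ with conditional mean $x_t^\top\theta$. Thus the rates in both noise extensions of \citet{jin2026} follow as well.

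\end{document}
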